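# The Price of Noise in Testing and Self-Correcting q-ary Sparse Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear codes with at most $n^t$ codewords and bias $n^{-\gamma}$ are locally testable and self-correctable. We study how the number of queries must grow with the error rate $(1-\frac1q)(1-\rho)$, for fixed $q,t,\rho$ and $\gamma<\frac12$ and large $n$. We prove that local list correction takes $\Theta(\rho^{-2\lceil t/(2\gamma)\rceil})$ queries for the worst such code, with constants independent of $\rho$. The lower bound holds for adaptive algorithms with lists of size $n^{o(1)}$, and also for tolerant testers. For random linear codes with $n^t$ codewords and non-integer $t$, the exponent is exactly $2\lceil t\rceil$. At a fixed error rate below half the distance and for large $t/\gamma$, the worst-case cost of self-correction is $\rho^{-t/\gamma}$, up to a factor polynomial in $t/\gamma$. Over every finite field, $O(t/\gamma)$ queries can guarantee a correction radius of only $O(\gamma/t)$.

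## 1 Introduction

We ask how much noise a local algorithm for a sparse code can withstand. Write $\delta$ for the relative Hamming distance. A linear code $C\subseteq F_q^n$ is a *$(t,\gamma)$-code* if $|C|\le n^t$ and every nonzero codeword has relative weight within $n^{-\gamma}$ of $1-\frac1q$. We measure noise by the correlation
$$\mathrm{cor}(v,c)=1-\tfrac{q}{q-1}\,\delta(v,c).$$
Correlation $\frac12$ corresponds to roughly half the minimum distance, and correlation $0$ to a random word.

Throughout, $q$, $t>0$, $0<\gamma<\frac12$ and $0<\rho<1$ are fixed, and $n$ is sufficiently large in terms of them. Algorithms are randomized and may be adaptive. We count only their queries to the received word $v$.

DEFINITION 1.1. *A $\rho$-tester accepts with probability at least $\frac23$ if $\mathrm{cor}(v,c)\ge\rho$ for some $c\in C$. It accepts with probability at most $\frac13$ if $\mathrm{cor}(v,c)\le\rho/2$ for all $c\in C$.*

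DEFINITION 1.2. *A $\rho$-self-corrector receives an index $i$. Whenever $c\in C$ and $\mathrm{cor}(v,c)\ge\rho$, it outputs $c_i$ with probability at least $\frac23$.*

*A $(\rho,L)$-list corrector also receives a shared random string $\sigma$ and an advice value in $[L]$. Whenever $c\in C$ and $\mathrm{cor}(v,c)\ge\rho$, the following holds with probability at least $\frac23$ over $\sigma$: for some advice value and every $i$, the output is $c_i$ with probability at least $\frac23$ over the private coins.*

### 1.1 Prior work and motivation

Kaufman and Sudan [1] proved that binary $(t,\gamma)$-codes are locally testable and self-correctable, and Machmouchi [2] extended this to every $F_q$. For $t\ge1$, the corrector in [2] reads one dual codeword of weight $k=\Theta(t/\gamma)$ and handles error rates below $\frac1{2k}$. Kopparty and Saraf [3] tested and list-decoded binary $(t,\gamma)$-codes with $\mathrm{poly}(1/\rho)$ queries, by a reduction to the Hadamard code. The degree of the resulting polynomial grows with $t/\gamma$.

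All these algorithms add up many noisy symbols, and every summand weakens the signal. To our knowledge, nothing ruled out a better method with $\mathrm{poly}(t/\gamma)\cdot\rho^{-2}$ queries. Ben-Sasson and Viderman [4] showed that sparsity alone does not give local testability or decodability, but their codes lie outside our class. Dual distance gives only lower bounds linear in $t/\gamma$. Ron-Zewi, Shaltiel and Varma [5] proved that local list decoding of binary codes needs $\Omega(\rho^{-2})$ queries. That bound is attained by the Hadamard code, so it cannot detect a dependence on $t/\gamma$.

### 1.2 Summary of results

We show that the loss of signal is unavoidable. Put
$$\kappa=\frac{t}{2\gamma}.$$

**Theorem 1.** *There are constants $a,A>0$, depending only on $q$ and $\kappa$, such that:*

*(a) For some infinite family of $(t,\gamma)$-codes, independent of $\rho$, every $\rho$-tester and every $(\rho,n^{o(1)})$-list corrector makes at least $a\rho^{-2\lceil\kappa\rceil}$ queries.*

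*(b) Every $(t,\gamma)$-code has a nonadaptive $(\rho,L)$-list corrector in which both $L$ and the number of queries are at most $A\rho^{-2\lceil\kappa\rceil}$.*

The next theorem has absolute constants, so it also describes small error rates and large alphabets.

**Theorem 2.** *Let $\kappa\ge1$, and let $k$ be the least odd integer greater than $\kappa$.*

*(a) For the same family, every $\rho$-tester and every $\rho$-self-corrector makes*
$$\Omega\left(\kappa\rho^{-\kappa}+\frac{\kappa\,\rho^{-2\kappa}}{q\,(1+\kappa\ln(1/\rho))}\right)\ \text{queries}.$$

*(b) Every $(t,\gamma)$-code has a nonadaptive $\rho$-tester making*
$$O\left(k\left(\rho^{-k}+\frac{\rho^{-2k}}{q}\right)\ln(q\rho^{-k})\right)\ \text{queries}.$$
*If $(1-\rho)^k\le\rho^k/2$, it has a nonadaptive $\rho$-self-corrector with the same bound.*

The theorems have the following consequences.

- A corrector for this family with $O(\kappa)$ queries must have $\rho^{-\kappa}=O(1)$, hence error rate $O(\gamma/t)$. So the radius in [2] is optimal for its number of queries, up to a constant factor.
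- For fixed $q$ and $\rho>\frac12$ and large $\kappa$, the worst-case cost of self-correction and of $\rho$-testing is $\rho^{-t/\gamma}$, up to a factor $O(\kappa^2)$.
- An alphabet of size about $\rho^{-\kappa}$ reduces this cost to its square root, up to a factor polynomial in $\kappa$. No alphabet reduces it further.

The proofs also give both lower bounds, with $\kappa=t$, for all but an $o(1)$ fraction of the generator matrices with $\lfloor t\log_q n\rfloor$ rows. These random codes are $(t,\gamma)$-codes for every fixed $\gamma<\frac12$. For non-integer $t$, their list-correction complexity is therefore $\Theta(\rho^{-2\lceil t\rceil})$.

The lower bounds are our main contribution. As in [5], we compare a noisy codeword with a uniform word. We bound the dual weight enumerator of every local view, and then force an adaptive algorithm to read in blocks to which this bound applies. The upper bounds refine the reduction of [3], using the Goldreich–Levin algorithm [6].

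### 1.3 Organization of the paper

Section 2 contains the weight enumerator bounds. Section 3 treats testers. Section 4 treats correctors and completes the proofs of both theorems.

## 2 Weight distribution of duals of thin codes

### 2.1 Nullity and thin codes

For a linear code $C$ and a set $F$ of coordinates, let $\nu(F)=|F|-\dim C|_F$. This is the dimension of the space of dual codewords supported in $F$. We use two standard properties.

1. Adding a coordinate raises $\nu$ by $0$ or $1$, and $\nu(F\cup K)+\nu(F\cap K)\ge\nu(F)+\nu(K)$.
2. *Shortening* $C$ at $K$ means keeping the codewords that vanish on $K$ and deleting those coordinates. The shortened code has nullity function $F\mapsto\nu(F\cup K)-\nu(K)$.

For $\lambda>0$, call $C$ *$(\lambda,M)$-thin* if $\lambda\nu(F)\le|F|$ whenever $|F|\le M$. Call it *$\lambda$-thin* if this holds for all $F$.

**Proposition 3.** *Let $C_N$ be generated by a uniform $d\times N$ matrix, where $d=(\kappa+o(1))\log_qN$. With probability $1-o(1)$, it has dimension $d$, its nonzero words have relative weight within $(\ln N)/\sqrt N$ of $1-\frac1q$, and*
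$$\nu(F)\,(d-|F|)\le|F|\log_q(N\ln N)\qquad\text{for all }F.$$
*In that case, for every fixed $\lambda<\kappa$ and every $M=o(\log N)$, it is $(\lambda,M)$-thin when $N$ is large.*

*Proof.* Each nonzero message encodes to a uniform word. By Hoeffding's inequality, the first two assertions fail with probability at most $2q^de^{-2\ln^2N}=o(1)$.

For $1\le f<d$, let $r$ be the least integer with $r(d-f)>f\log_q(N\ln N)$. A fixed set of $f$ columns satisfies $r$ independent linear relations with probability at most $q^{fr}q^{-dr}\le(N\ln N)^{-f}$. Summing over the at most $N^f$ sets, and then over $f$, gives $o(1)$. □

From now on, $C_N$ denotes a code with these properties.

### 2.2 Random subsets and weight enumerators

Let $T_p$ contain each coordinate independently with probability $p$. Part (b) of the next claim is the source of the ceiling in Theorem 1.

**Claim 4.** *For a $\lambda$-thin code of length $m$ and $0<p\le1$:*

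*(a) $\mathbb E\,\nu(T_p)\le mp^\lambda/\lambda$.*

*(b) $\mathbb E\,\nu(T_p)\le A_\lambda\,mp^{\lceil\lambda\rceil}$, where $A_\lambda$ depends only on $\lambda$.*

*Proof.* (a) Given $T$, let $F$ be the set of coordinates whose removal lowers $\nu(T)$. It is the union of the supports of the dual words supported in $T$. Hence $|F|\ge\lambda\nu(F)=\lambda\nu(T)$. Differentiating in $p$,
$$p\,\frac{d}{dp}\mathbb E\,\nu(T_p)=\mathbb E|F|\ge\lambda\,\mathbb E\,\nu(T_p).$$
So $p^{-\lambda}\mathbb E\,\nu(T_p)$ is nondecreasing, and at $p=1$ it is at most $m/\lambda$.

(b) Let $k=\lceil\lambda\rceil$ and $\epsilon=(\lambda-k+1)/k>0$. For $u>0$ define
$$g_u(T)=\max_F\big(u\,\nu(F)-|F\setminus T|\big)\ge0.$$
Adding a coordinate to $T$ raises $g_u$ by at most $1$. We first show that
$$\#\{j\notin T:\ g_u(T\cup\{j\})>g_u(T)\}\le\frac{u+1}{\epsilon}\,g_{u+1+\epsilon}(T).\tag{1}$$

Let $K$ attain $g_{u+1}(T)$. Since this value is nonnegative, $|K\setminus T|\le(u+1)\nu(K)$ and $g_{u+1+\epsilon}(T)\ge\epsilon\,\nu(K)$. It therefore suffices to show that no $j\notin K\cup T$ is counted in (1).

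Take any $F$, and put $\Delta=\nu(F)-\nu(F\cap K)$. By property 1 and the choice of $K$,
$$(u+1)\Delta\le(u+1)\big(\nu(F\cup K)-\nu(K)\big)\le|F\setminus(K\cup T)|.$$
It follows that $u\Delta\le|F\setminus(K\cup T\cup\{j\})|$. Indeed, this is trivial if $\Delta=0$, and otherwise $\Delta\ge1$ because $\Delta$ is an integer. Thus
$$u\,\nu(F)-|F\setminus(T\cup\{j\})|\le u\,\nu(F\cap K)-|(F\cap K)\setminus T|\le g_u(T),$$
which proves (1).

For $0\le i\le k$, let $u_i=\epsilon+i(1+\epsilon)$ and $G_i(p)=\mathbb E\,g_{u_i}(T_p)$. Since $u_{k-1}=\lambda$, thinness gives $G_i(0)=0$ for $i<k$. For $i<k$ and $p\le\frac12$, (1) gives
$$G_i'(p)=\frac1{1-p}\,\mathbb E\sum_{j\notin T_p}\big(g_{u_i}(T_p\cup\{j\})-g_{u_i}(T_p)\big)\le\frac{2(\lambda+1)}{\epsilon}\,G_{i+1}(p).$$
Starting from $G_k\le u_km$ and integrating $k$ times, we obtain
$$\epsilon\,\mathbb E\,\nu(T_p)\le G_0(p)\le\left(\frac{2(\lambda+1)p}{\epsilon}\right)^ku_km.$$
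For $p>\frac12$, use $\nu\le m\le2^kmp^k$. □

Let $W_D(x)=\sum_{y\in D^\perp}x^{|y|}$, where $|y|$ is the Hamming weight. Let $\omega_\lambda(x)$ be the supremum of $\frac1m\ln W_D(x)$ over all $m\ge1$ and all $\lambda$-thin codes $D\subseteq F_q^m$.

Part (a) of the next lemma is related to the codeword counting bound of Khanna, Putterman and Sudan [7]. In (b), we pass from random subsets to weight enumerators by the usual comparison between random-cluster and product measures. Samorodnitsky [8] proved an inequality of this kind for binary codes.

**Lemma 5.** *For $0<x<1$:*

*(a) $\omega_\lambda(x)\le(q-1)x^\lambda/\lambda$.*

*(b) $\omega_\lambda(x)\le A_{q,\lambda}\,x^{\lceil\lambda\rceil}$, where $A_{q,\lambda}$ depends only on $q$ and $\lambda$.*

*Proof.* Let $D$ be $\lambda$-thin of length $m$.

(a) Draw $y\in D^\perp$ with probability proportional to $x^{|y|}$. Writing $H$ for entropy in nats, we have $\ln W_D(x)=H(y)+\mathbb E|y|\ln x$.

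Order the coordinates so that $p_j=\Pr[y_j\ne0]$ is nonincreasing, and let $I=\{j:\nu([j])>\nu([j-1])\}$. The last nonzero position of any nonzero dual word lies in $I$, so $y|_I$ determines $y$. Also $|I\cap[j]|=\nu([j])\le j/\lambda$ for all $j$, so summation by parts gives $\lambda\sum_{j\in I}p_j\le\mathbb E|y|$. Therefore
$$\ln W_D(x)\le\sum_{j\in I}\big(H(y_j)+p_j\ln x^\lambda\big)\le|I|\ln\big(1+(q-1)x^\lambda\big)\le\frac m\lambda(q-1)x^\lambda.$$
The middle step is Jensen's inequality, applied to each term.

(b) If $qx\ge1$, use $\ln W_D(x)\le m\ln q$. Suppose that $qx<1$. We have $W_D(x)=\mathbb E\,q^{\nu(T_x)}$. Define a distribution on sets by $\pi(T)=\Pr[T_x=T]\,q^{\nu(T)}/W_D(x)$. By Jensen's inequality,
$$1/W_D(x)=\mathbb E_\pi\,q^{-\nu}\ge q^{-\mathbb E_\pi\nu}.$$
Under $\pi$, given the status of all other coordinates, a coordinate belongs to $T$ with probability at most $qx/(1-x+qx)\le qx$. Exposing the coordinates one at a time gives a coupling with $T\subseteq T_{qx}$. Hence $\ln W_D(x)\le\ln q\cdot\mathbb E\,\nu(T_{qx})$, and Claim 4(b) applies. □

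## 3 Local Testing

### 3.1 Lower bound

A *$\rho$-noisy copy* of a word keeps each symbol independently with probability $\rho$, and otherwise replaces it by a uniform symbol.

An adaptive algorithm may steer its queries toward places where the noise happens to be informative. To control this, we enlarge its view by a closure operation borrowed from the theory of sparse random graphs [9].

**Lemma 6.** *Let $0<\lambda<\lambda'$ and $\theta=1-\lambda/\lambda'$, and let $C$ be $(\lambda',Q/\theta)$-thin. Under $P$, let $v$ be a $\rho$-noisy copy of a uniform element $c$ of a fixed coset of $C$. Under $U$, let $v$ be uniform. If an event $E$ is determined by the coins of a $Q$-query algorithm and the answers it receives, then:*

*(a) $P(E)\le U(E)+Q\rho^\lambda/\lambda$.*

*(b) $P(E)^2\le U(E)\exp\big(Q\,\omega_\lambda(\rho^2)/\theta\big)$.*

*Proof.* Both inequalities are preserved by averaging, the second by Cauchy–Schwarz. So we may assume that the algorithm is a deterministic decision tree.

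(a) Consider a leaf with query set $S$, and let $T_\rho$ be the set of kept positions. Given any value of $T_\rho$ with $\nu(S\cap T_\rho)=0$, the word $v|_S$ is uniform. Claim 4(a), applied to $C|_S$, now gives
$$P(\text{leaf})\ge(1-Q\rho^\lambda/\lambda)\,U(\text{leaf}).$$
Sum over the leaves outside $E$.

(b) Put $M=Q/\theta$, $\omega=\omega_\lambda(\rho^2)$ and $\phi(F)=|F|-\lambda\nu(F)$. Thinness gives $\phi(F)\ge\theta|F|$ for $|F|\le M$.

We simulate the algorithm while revealing $v$ on sets $\emptyset=K_0\subset K_1\subset\cdots$. Queries inside the current set are already answered. When the algorithm queries $j\notin K_{i-1}$, let $K_i$ minimize $\phi$ among the supersets of $K_{i-1}\cup\{j\}$ of size at most $M$, with ties broken by a fixed rule. Then reveal $v$ on the whole block $B_i=K_i\setminus K_{i-1}$.

There are at most $Q$ such steps. By induction, $\phi(K_i)\le i$ and $|K_i|\le i/\theta$. Indeed, $K_{i-1}\cup\{j\}$ has size at most $(i-1)/\theta+1\le M$, so it is a candidate, and its $\phi$-value is at most $\phi(K_{i-1})+1$.

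For $F\subseteq B_i$ we have $\phi(K_{i-1}\cup F)\ge\phi(K_{i-1})$. This follows from the choice of $K_{i-1}$ if $i>1$, and from thinness if $i=1$. Let $D_i$ be obtained by shortening $C$ at $K_{i-1}$ and restricting to $B_i$. By property 2, $D_i$ is $\lambda$-thin.

The history before step $i$ is an assignment to $v|_{K_{i-1}}$, and it determines $B_i$. Given this assignment and $c|_{K_{i-1}}$, the word $c|_{B_i}$ is uniform on a coset of $D_i$, and the noise on $B_i$ is fresh. So, given the history alone, the law of $v|_{B_i}$ is a mixture of translates of the law of a noisy uniform word of $D_i$.

The density of the latter law with respect to the uniform measure has Fourier coefficient $\rho^{|y|}$ at $y\in D_i^\perp$, and $0$ elsewhere. By Parseval's identity and convexity, the density of the mixture has second moment at most $W_{D_i}(\rho^2)\le e^{\omega|B_i|}$.

Let $\Lambda_i$ be the likelihood ratio of $P$ to $U$ for the history after $i$ steps. We have shown that $\Lambda_i^2e^{-\omega|K_i|}$ is a supermartingale under $U$. The final ratio $\Lambda$ therefore satisfies $\mathbb E_U\Lambda^2\le e^{\omega M}$. Apply Cauchy–Schwarz to $P(E)=\mathbb E_U[\Lambda1_E]$. □

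**Proposition 7.** *Fix $Q$, $0<\lambda<\lambda'<\kappa$ and $\rho<\rho'<1$, and let $\theta=1-\lambda/\lambda'$. If $N$ is large and $C_N$ has a $\rho$-tester with $Q$ queries, then*
$$Q\,\rho'^{\,\lambda}\ge\lambda/7\tag{2}$$
*and*
$$Q\,\omega_\lambda(\rho'^{\,2})\ge\theta/60.\tag{3}$$

*Proof.* With probability $1-o(1)$, a $\rho'$-noisy copy of $c$ has correlation at least $\rho$ with $c$. Since $|C_N|$ is polynomial in $N$, a uniform word has correlation at most $\rho/2$ with all codewords, also with probability $1-o(1)$. So the acceptance event has $P(E)\ge\frac23-o(1)$ and $U(E)\le\frac13+o(1)$. Apply Lemma 6 with $\rho'$. □

### 3.2 The tester

Let $C$ be any $(t,\gamma)$-code, and let $g_1,\dots,g_n\in G=F_q^{\dim C}$ be the columns of a generator matrix. We identify codewords with linear forms on $G$, so that $c_i=c(g_i)$. Fix a nontrivial additive character $\psi$ of $F_q$ and a positive integer $k$. Write $\eta=\rho^k$ and $\eta_c=\mathrm{cor}(v,c)^k$.

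Choose $k$ independent uniform pairs $(i_j,\mu_j)\in[n]\times F_q^*$, and put
$$Y=\sum_j\mu_jg_{i_j},\qquad Z=\sum_j\mu_jv_{i_j}.$$
By independence, $\mathbb E\,\psi(\alpha(Z-c(Y)))=\eta_c$ for all $\alpha\ne0$. Equivalently,
$$\Pr[Z=c(Y)+e]=\tfrac1q+\eta_c\big(1_{e=0}-\tfrac1q\big).\tag{4}$$
Let $w(y)=|G|\Pr[Y=y]$. By Parseval's identity, for uniform $y\in G$,
$$\mathbb E\,w(y)^2=\sum_{c\in C}\mathrm{cor}(0,c)^{2k}\le1+4^kn^{t-2\gamma k}.\tag{5}$$

Let $\mathcal O(y)$ be the procedure that samples the pairs conditioned on $Y=y$ and returns $Z$. It returns $0$ if $w(y)=0$. Each call uses fresh coins and at most $k$ nonadaptive queries. For $y_1,\dots,y_s\in G$, $a\in F_q^s$ and $c\in C$, write $y(a)=\sum_j a_jy_j$ and $b(c)=(c(y_1),\dots,c(y_s))$.

Let $\xi=10^{-6}\eta^2/q$, and let $s$ be least with $q^{s-3}\ge81\xi^{-10}$. The next procedure hashes Fourier coefficients with a random subspace, as in [10].

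$\mathrm{Heavy}^v(x)$, for $x\in G$:

- Choose $y_1,\dots,y_s\in G$ independently and uniformly.
- For $R$ independent uniform vectors $a\in F_q^s$, call $\mathcal O(x+y(a))$.
- Report $(z,b)\in F_q\times F_q^s$ if the fraction of calls returning $z+\langle b,a\rangle$ is at least $p_*=\frac1q+\frac34(1-\frac1q)\eta$.

**Lemma 8.** *Let $k>\kappa$. For some $R=O\big((\eta^{-1}+\eta^{-2}/q)\ln(q/\eta)\big)$ and all $v$ and $x$, the following both hold with probability at least $0.9$.*

*(a) If $\eta_c\ge\eta$, then $(c(x),b(c))$ is reported.*

*(b) If $(z,b)$ is reported, then $\eta_c\big(1_{z=c(x)}-\frac1q\big)\ge0.51(1-\frac1q)\eta$ for some $c\in C$.*

*Proof.* For $\alpha\ne0$, expand
$$h_\alpha(y):=\mathbb E\,\psi(\alpha\mathcal O(y))=\sum_c\hat h_\alpha(c)\,\psi(\alpha c(y)).$$
By (5), $\mathbb E|w-1|=o(1)$. So $\hat h_\alpha(c)=\eta_c+o(1)$, uniformly in $v$ and $c$.

Let $\mathcal H=\{c:|\eta_c|\ge\xi\}$, and let $e_\alpha$ be the part of the expansion outside $\mathcal H$. Since $|h_\alpha|\le1$, Parseval's identity gives
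$$|\mathcal H|\le2\xi^{-2},\qquad|e_\alpha|\le3\xi^{-2},\qquad\sum_c|\hat e_\alpha(c)|^4\le4\xi^2.$$

Put $r_\alpha(b)=\mathbb E_a\,e_\alpha(x+y(a))\,\psi(-\alpha\langle b,a\rangle)$. With $x_j=x+y(a_j)$,
$$\sum_b|r_\alpha(b)|^4=\mathbb E_{a_1,a_2,a_3}\,e_\alpha(x_1)\,e_\alpha(x_2)\,\overline{e_\alpha(x_3)\,e_\alpha(x_1+x_2-x_3)}.$$
The vectors $a_1,a_2,a_3$ are linearly dependent with probability at most $q^{3-s}$. Otherwise $x_1,x_2,x_3$ are independent and uniform over the choice of $y_1,\dots,y_s$. The expected value of the sum is therefore at most $4\xi^2+81\xi^{-8}q^{3-s}\le5\xi^2$.

By Markov's inequality, with probability at least $0.999$ we have $|r_\alpha(b)|\le\eta/100$ for all $\alpha$ and $b$. Also $c\mapsto b(c)$ is injective on $\mathcal H$, except with probability $|\mathcal H|^2q^{-s}<0.001$. Fix $y_1,\dots,y_s$ with both properties.

One call returns $z+\langle b,a\rangle$ with probability
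$$\Phi(z,b)=\frac1q+\frac1q\sum_{\alpha\ne0}\psi(-\alpha z)\,\mathbb E_a\,h_\alpha(x+y(a))\,\psi(-\alpha\langle b,a\rangle).$$
If $b=b(c)$ with $c\in\mathcal H$, this is within $\eta/50$ of $\frac1q+\eta_c(1_{z=c(x)}-\frac1q)$. Otherwise it is within $\eta/50$ of $\frac1q$.

By the Chernoff bound, a pair with $|\Phi-p_*|\ge\eta/10$ has its empirical frequency on the wrong side of $p_*$ with probability $\exp(-\Omega(R\eta^2/(\eta+1/q)))$. There are $q^{s+1}=(q/\eta)^{O(1)}$ pairs. For suitable $R$, with probability at least $0.99$, this happens to none of them. Both assertions follow, because $\frac1{10}+\frac1{50}\le0.24(1-\frac1q)$. □

Let $k>\kappa$ be odd. The tester runs $\mathrm{Heavy}^v(0)$ and accepts if some pair $(0,b)$ is reported. Completeness follows from (a). By (b), acceptance implies $\eta_c>\eta/2$ for some $c$. Since $k$ is odd, this gives $\mathrm{cor}(v,c)>\rho/2$. We obtain a $\rho$-tester with at most $kR$ queries.

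## 4 Self-correctability

### 4.1 Lower bound

A list corrector could learn any single symbol from its advice. We therefore ask it for many independent symbols, and we need the code to remain thin once these are fixed.

**Lemma 9.** *Fix $0<\lambda'<\kappa$. Let $m,M=o(\log N)$, and let $C'\subseteq C_N$ be a linear subcode of codimension $m$. For large $N$, there is a set $K$ of $O(m)$ coordinates such that $C'$ shortened at $K$ is $(\lambda',M)$-thin.*

*Proof.* Fix $\lambda''\in(\lambda',\kappa)$, and let $M_0=\lambda'm/(1-\lambda'/\lambda'')$. The nullity function $\nu'$ of $C'$ is at most $\nu+m$. By Proposition 3, for $|F|\le M_0+M$,
$$\phi(F):=|F|-\lambda'\nu'(F)\ge(1-\lambda'/\lambda'')|F|-\lambda'm.$$
Let $K$ minimize $\phi$ among these sets. Since $\phi(K)\le\phi(\emptyset)=0$, we have $|K|\le M_0$. Hence $\phi(K\cup F)\ge\phi(K)$ whenever $|F|\le M$. Now use property 2. □

**Proposition 10.** *With the parameters of Proposition 7, inequality (3) holds if $C_N$ has a $Q$-query $(\rho,L)$-list corrector with $L=N^{o(1)}$. Both (2) and (3) hold if $C_N$ has a $Q$-query $\rho$-self-corrector.*

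*Proof.* Let $m=o(\log N)$. Choose a set $I$ of $m$ coordinates with $C_N|_I=F_q^I$. Let $K$ be given by Lemma 9 for $C'=\{c\in C_N:c|_I=0\}$ and $M=mQ/\theta$.

We consider two experiments. In both, $c$ is uniform in $C_N$ and $v|_K=0$.

- Under $P$, the rest of $v$ is a $\rho'$-noisy copy of the rest of $c$.
- Under $U$, the rest of $v$ is uniform and independent of $c$.

Since $|K|=o(N)$, under $P$ we have $\mathrm{cor}(v,c)\ge\rho$ with probability $1-o(1)$.

Given $c|_{I\cup K}$, the part of $c$ outside $K$ is uniform on a coset of the shortened code. Apply Lemma 6 under this conditioning, and then average. Both of its inequalities, with $mQ$ and $\rho'$ in place of $Q$ and $\rho$, thus hold for every event determined by $c|_I$ and the output of an $mQ$-query algorithm.

For a self-corrector, take $m=1$, and let $E$ be the event that it outputs $c|_I$. Then $P(E)\ge\frac23-o(1)$ and $U(E)\le\frac1q\le\frac12$. Lemma 6(a) gives (2).

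For a list corrector, choose $m=o(\log N)$ with $m/\ln(2L)\to\infty$. Draw one shared string and one uniform advice value. Run the corrector on every $i\in I$, with independent private coins. Let $E$ be the event that at least $0.6m$ outputs are correct.

Under $P$, the string and the advice are good for $c$ with probability at least $(\frac23-o(1))/L$. When they are good, $E$ has probability $1-o(1)$. So $P(E)\ge1/(2L)$.

Under $U$, the word $c|_I$ is uniform and independent of the outputs. Hoeffding's inequality gives $U(E)\le e^{-m/50}$. By Lemma 6(b),
$$\frac{mQ\,\omega_\lambda(\rho'^{\,2})}{\theta}\ge\frac m{50}-2\ln(2L),$$
and (3) follows. A self-corrector is a list corrector with $L=1$, so it also satisfies (3). □

**The hard family.** Let
$$h=\left\lfloor N^{1/(2\gamma)-1}(\ln N)^{-1/\gamma}\right\rfloor,\qquad n=hN,\qquad d=\lfloor t\log_qn\rfloor.$$
Then $d=(\kappa+o(1))\log_qN$ and $(\ln N)/\sqrt N\le n^{-\gamma}$. Repeating every coordinate of $C_N$ exactly $h$ times therefore gives a $(t,\gamma)$-code of length $n$.

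Repetition preserves correlations. Any tester or corrector for the repeated code yields one for $C_N$, with the same number of queries and list size: run it on the repeated received word. Since $n^{o(1)}=N^{o(1)}$, Propositions 7 and 10 apply to the repeated code.

### 4.2 The correctors

We return to an arbitrary $(t,\gamma)$-code and the notation of Section 3.2.

**Lemma 11.** *Let $k>\kappa$ and $(1-\rho)^k\le\rho^k/2$. Running $\mathrm{Heavy}^v(g_i)$ and returning the first entry of any reported pair is a $\rho$-self-corrector.*

*Proof.* Let $\mathrm{cor}(v,c)\ge\rho$, and assume the conclusions of Lemma 8. By (a), some pair is reported. For a codeword $c'\ne c$, the triangle inequality gives
$$|\mathrm{cor}(v,c')|\le|\mathrm{cor}(c,c')|+1-\mathrm{cor}(v,c)\le1-\rho+o(1).$$
So $|\eta_{c'}|\le\eta/2+o(1)$, and the codeword in (b) can only be $c$. Since $\eta_c>0$, every reported pair has $z=c(g_i)=c_i$. □

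**Lemma 12.** *Let $k\ge\kappa$, $\beta=1+4^k$ and $R=\lceil80\beta\eta^{-2}\rceil$. There is a nonadaptive $(\rho,q^2R)$-list corrector with at most $2kR$ queries.*

*Proof.* Here let $s$ be least with $q^{s-1}\ge R$. Fix a set $\mathcal A$ of $R$ vectors in $F_q^s$ with first coordinate $1$. Any two of them are linearly independent. The shared string consists of independent uniform $y_1,\dots,y_s\in G$. The advice is a vector $b\in F_q^s$, and $q^s\le q^2R$.

For $x\in G$, let $\mathrm{Vote}(x)$ return a value $z\in F_q$ maximizing
$$V_z=\frac1R\sum_{a\in\mathcal A}w(x+y(a))\cdot1\big[\mathcal O(x+y(a))=z+\langle b,a\rangle\big].$$

Suppose that $\mathrm{cor}(v,c)\ge\rho$ and $b=b(c)$. Fix $x$, and take probabilities over both the shared and the private coins. The points $x+y(a)$ are uniform and pairwise independent. Since $\langle b,a\rangle=c(x+y(a))-c(x)$, each summand depends only on its own point and the coins of its own call.

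Consequently $\mathbb E V_z=\Pr[Z=c(Y)+z-c(x)]$. By (4), the mean at $z=c(x)$ exceeds every other mean by at least $\eta$. By (5), $\sum_z\mathrm{Var}\,V_z\le\beta/R$. Chebyshev's inequality gives
$$\Pr[\mathrm{Vote}(x)\ne c(x)]\le\frac{4\beta}{R\eta^2}\le\frac1{20}.$$

By Markov's inequality, for at least $\frac23$ of the shared strings, $\mathrm{Vote}$ errs on a uniform $x$ with probability at most $\frac3{20}$. On input $i$, the corrector draws a uniform $x$ and returns $\mathrm{Vote}(x)+\mathrm{Vote}(g_i-x)$. For these strings and every $i$, the error probability is at most $\frac3{10}$. □

In the two proofs below, the claimed lower bounds do not depend on $n$. We may therefore assume that $Q$ is bounded, as Propositions 7 and 10 require.

**Proof of Theorem 1.** Fix $\lceil\kappa\rceil-1<\lambda<\lambda'<\kappa$, depending only on $\kappa$, and choose $\rho<\rho'<\min\{1,2\rho\}$. Inequality (3) and Lemma 5(b) give
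$$Q\ge\frac{\theta}{60A_{q,\lambda}}\,(2\rho)^{-2\lceil\kappa\rceil},$$
which is (a). Part (b) is Lemma 12 with $k=\lceil\kappa\rceil$. □

**Proof of Theorem 2.** Let $\ell=1+\kappa\ln(1/\rho)$, $\lambda=\kappa(1-\frac1{2\ell})$ and $\lambda'=\kappa(1-\frac1{4\ell})$. Then $\lambda\ge\kappa/2$, $\theta\ge\frac1{4\ell}$ and $\rho^\lambda\le\sqrt e\,\rho^\kappa$. Choose $\rho'\in(\rho,1)$ with $\rho'^{\,\lambda}\le2\rho^\kappa$. Inequalities (2) and (3), together with Lemma 5(a), give
$$Q\ge\frac{\kappa\rho^{-\kappa}}{28}\qquad\text{and}\qquad Q\ge\frac{\kappa\rho^{-2\kappa}}{1920\,q\,\ell}.$$
This proves (a). Part (b) follows from Section 3.2 and Lemma 11. □

Omitting the repetition and taking $d=\lfloor t\log_qN\rfloor$ gives the statements about random codes in Section 1.2.

## 5 Conclusion and future work

For sparse codes of small bias, the worst-case exponent of $1/\rho$ in local list correction is exactly $2\lceil t/(2\gamma)\rceil$. At a constant error rate, testing and self-correction can require a number of queries exponential in $t/\gamma$.

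Some gaps remain. For $\rho$-testing as $\rho\to0$, our bounds match up to a factor $O(\log(1/\rho))$ when $\kappa$ is not an integer and $\lceil\kappa\rceil$ is odd. In the other cases the two exponents differ by $2$. When $\lceil\kappa\rceil$ is even, sums of that many symbols lose the sign of the correlation, and we do not know whether testing is then strictly harder than list correction. Our hard codes are also not explicit. The corresponding trade-off for dual-BCH codes is not settled by these arguments.

## References

[1] T. Kaufman and M. Sudan. Sparse random linear codes are locally decodable and testable. FOCS 2007.

[2] W. Machmouchi. Local-testability and self-correctability of q-ary sparse linear codes. arXiv:1012.3506, 2010.

[3] S. Kopparty and S. Saraf. Local list-decoding and testing of random linear codes from high-error. STOC 2010; ECCC TR09-115.

[4] E. Ben-Sasson and M. Viderman. Low rate is insufficient for local testability. RANDOM 2010; ECCC TR10-004.

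[5] N. Ron-Zewi, R. Shaltiel and N. Varma. Query complexity lower bounds for local list-decoding and hard-core predicates (even for small rate and huge lists). ITCS 2021; arXiv:2409.01708.

[6] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[7] S. Khanna, A. Putterman and M. Sudan. Code sparsification and its applications. SODA 2024.

[8] A. Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. arXiv:1809.09696.

[9] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. J. Amer. Math. Soc. 1, 1988.

[10] P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka and K. Wimmer. Testing Fourier dimensionality and sparsity. SIAM J. Comput. 40, 2011.
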